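# Systems of generalized quasivariational inclusions with an arbitrary index set: a universal equation and independence from the Hahn–Banach theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much of the axiom of choice is needed to solve systems of generalized quasivariational inclusions with an arbitrary index set, when each unknown ranges over a closed convex subset of the Hilbert cube. In ZF, the existence theorem for these systems is equivalent to the fixed point property of all cubes $[0,1]^J$. It is also equivalent to the solvability, even with error $1/4$, of one explicit piecewise linear equation on the Cantor set. If ZF is consistent, the theorem does not follow from dependent choice and the Hahn–Banach theorem. If an inaccessible cardinal is consistent, it does not imply the Hahn–Banach theorem, or even the existence of a Banach limit. For jointly concave lower-level systems we find a sharp threshold: scalar unknowns require neither choice nor continuity in the other unknowns, and both assertions fail for planar unknowns. We apply the results to mathematical programs with systems of equilibrium constraints.

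**Keywords** Variational inclusion · Collective fixed point · Nash equilibrium · Concave multivalued map · Axiom of choice · Hahn–Banach theorem · Mathematical program with equilibrium constraints

## 1 Introduction

In 1952, Fan [4] solved the following intersection problem. Let $(Y_i)_{i\in I}$ be nonempty compact convex subsets of locally convex spaces, and let $M_i\subseteq\prod_jY_j$ be closed sets whose sections in the direction of $Y_i$ are nonempty and convex. Find a point common to all $M_i$. His index set is arbitrary, and this generality has been kept in much of the later theory of systems of equilibrium problems.

Lin [11] gathered many such systems into one problem. Put $X=\prod_iX_i$ and $Y=\prod_iY_i$. Let $A_i\colon X\times Y\multimap X_i$, $T_i\colon X\multimap Y_i$ and $G_i\colon X\times Y\times Y_i\multimap Z_i$ be multivalued maps, where $Z_i$ is a vector space.

(SVIP) Find $(\bar x,\bar y)\in X\times Y$ such that, for every $i\in I$,
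$$\bar x_i\in A_i(\bar x,\bar y),\qquad \bar y_i\in T_i(\bar x),\qquad 0\in G_i(\bar x,\bar y,v)\quad\text{for all }v\in T_i(\bar x).$$

The following special cases will concern us.

(i) If $X_i=[0,1]$, $Y_i$ is a point, $G_i=\{0\}$ and $A_i=\{f_i\}$, we obtain the fixed point problem on the cube $[0,1]^I$, which is covered by Tychonoff's theorem [24].

(ii) If $X_i$ is a point, $T_i=Y_i$ and $G_i=u_i(y)-u_i(y_{-i},v)-[0,\infty)$, we obtain the Nash equilibrium problem. Here $(y_{-i},v)$ denotes $y$ with $y_i$ replaced by $v$.

(iii) If $x$ is held fixed, we obtain the lower-level problem of a program with equilibrium constraints. Under Lin's hypotheses, the sets $\{y:0\in G_i(x,y,v)\}$ are convex in the whole vector $y$.

(iv) Let $\mathbb T$ be the Cantor set of all labellings $t\colon\{0,1\}^*\to\{1,2,3\}$ of the finite binary words. Define the two subtrees of $t$ by $t^0(\omega)=t(0\omega)$ and $t^1(\omega)=t(1\omega)$. For $w\colon\mathbb T\to[0,1]$ put
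$$\ell_t(w)=\begin{cases}3-4w(t^0)-4w(t^1)&\text{if }t(\emptyset)=1,\\ 4w(t^0)-1&\text{if }t(\emptyset)=2,\\ 4w(t^0)-2&\text{if }t(\emptyset)=3.\end{cases}$$
The affine variational inequalities $(w(t)-\ell_t(w))(v-w(t))\ge0$, $v\in[0,1]$, amount to the equation
$$w(t)=\Pi(\ell_t(w))\quad\text{for all }t\in\mathbb T,\tag{UE}$$
where $\Pi(s)=\min\{1,\max\{0,s\}\}$.

The usual existence proofs rest on the compactness of the product. Already for cubes, this is equivalent to the Boolean prime ideal theorem (BPI), see [6]. Three questions arise. Does the difficulty of solving a system keep growing with $I$? Is compactness of the product, or at least the Hahn–Banach theorem (HB), really needed? And what is gained by Lin's joint concavity, which theorems of Shafer–Sonnenschein type [16] do without?

We answer these questions when the $X_i$ and $Y_i$ are closed convex subsets of the Hilbert cube. Nonmetrizable $X_i$ and $Y_i$ are not treated. We first show that (UE) is universal: a single approximate solution of (UE) yields, by an explicit rule, an exact solution of every system satisfying hypotheses (H1)–(H4) below, whatever its index set. We then study concave systems and find a threshold between dimensions one and two. Next we prove, under the consistency assumptions stated above, that the existence theorem and HB are independent of each other. In particular, all cubes can have the fixed point property while $[0,1]^{\mathbb R}$ is not compact. Finally, we find what must be added to pass from feasible points to optimal ones.

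The closest earlier results are of three kinds. For separable data, fixed point and equilibrium theorems have been calibrated in second-order arithmetic [14,18]. Simon [20] and Hellman [5] constructed games without measurable equilibria, which already indicates that some choice is needed. Läuchli [10] showed that the compactness theorem for three-colourings is equivalent to BPI, and our results show that equilibrium problems behave differently. To our knowledge, the universality and independence theorems below are new. Borrowed techniques are credited where they are used.

## 2 Preliminaries

We work in ZF unless another theory is named, and DC denotes dependent choice. A construction is *explicit* if it is given by a formula in the data. Explicit constructions can be performed for all $i\in I$ at once without choice.

Let $\mathbb H=\prod_{n\ge1}[0,2^{-n}]\subseteq\ell_2$. In ZFC, every metrizable compact convex subset of a locally convex space is affinely homeomorphic to a subset of $\mathbb H$. Compact subsets of $\mathbb R^n$ are placed in $\mathbb H$ by explicit rescaling. The compactness of $\mathbb H$, Brouwer's theorem, the finite-dimensional KKM lemma and separation in $\mathbb R^n$ are theorems of ZF. We write $P_K$ for the nearest point map onto a nonempty closed convex set $K\subseteq\mathbb H$.

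**Definition 2.1** (SVIP) is a *standard system* if the $X_i$ and $Y_i$ are nonempty closed convex subsets of $\mathbb H$ and, for each $i\in I$:

- (H1) $A_i$ is upper semicontinuous (u.s.c.) with nonempty closed convex values;
- (H2) $T_i$ is upper and lower semicontinuous with nonempty closed convex values;
- (H3) the set $\{(x,y,v):0\in G_i(x,y,v)\}$ is closed;
- (H4) for each $(x,y)$, the set $\{v\in Y_i:0\notin G_i(x,y,v)\}$ is convex and does not contain $y_i$.

Each map may depend on all the unknowns. The hypotheses of [11, Theorem 3.1] imply (H1)–(H4), and also

- (H5) for each $(x,v)$, the set $\{y\in Y:0\in G_i(x,y,v)\}$ is convex.

The first lemma is a choice-free form of Bockstein's theorem [1].

**Lemma 2.1** *To each open set $U\subseteq[0,1]^J$ one can explicitly assign finite sets $S_n(U)\subseteq J$, $n\ge1$, and a continuous function $\chi_U\colon[0,1]^J\to[0,1]$ which depends only on the coordinates in $\bigcup_nS_n(U)$, such that*
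$$U\subseteq\{\chi_U>0\}\subseteq\overline U.$$
*If $\chi_{U_1},\dots,\chi_{U_m}$ are positive at $z$, then $z\in\overline{U_1\cap\dots\cap U_m}$.*

*Proof* An *$n$-box* is a function $\rho$ defined on at most $n$ elements of $J$, whose values are nonempty sets $(k/n,l/n)\cap[0,1]$ with $k,l\in\mathbb Z$. Put $[\rho]=\{z:z_j\in\rho(j)\text{ for }j\in\operatorname{dom}\rho\}$. Call $\rho$ *good* if for every finite $S\subseteq J$ there is an $n$-box $\rho'\supseteq\rho$ with
$$[\rho']\subseteq U\quad\text{and}\quad S\cap\operatorname{dom}\rho'\subseteq\operatorname{dom}\rho.$$
If $[\rho]\subseteq U$, then $\rho$ is good. If $\rho$ is good, then $[\rho]\subseteq\overline U$, because a point of $[\rho]$ can be moved into $U$ without changing the coordinates in $S$.

Let $\mathcal K_n$ be the set of good $n$-boxes that are minimal under inclusion of functions. We claim that $\mathcal K_n$ is finite. Otherwise, take $\rho$ of largest size among the boxes contained in infinitely many members of $\mathcal K_n$. Let $S$ be finite. Each of the finitely many extensions of $\rho$ to one more element of $S$ is contained in only finitely many members of $\mathcal K_n$. Hence some $\kappa\in\mathcal K_n$ extends $\rho$ and has $S\cap\operatorname{dom}\kappa\subseteq\operatorname{dom}\rho$. A box witnessing the goodness of $\kappa$ for $S$ also witnesses that of $\rho$. Thus $\rho$ is good, which contradicts the minimality of its proper extensions in $\mathcal K_n$.

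Let $S_n(U)$ be the union of the domains of the members of $\mathcal K_n$. Put
$$\chi_U(z)=\sum_{n\ge1}2^{-n}\max_{\rho\in\mathcal K_n}\ \min_{j\in\operatorname{dom}\rho}\operatorname{dist}\bigl(z_j,[0,1]\setminus\rho(j)\bigr),$$
where $\max\emptyset=0$ and $\min\emptyset=\operatorname{dist}(\cdot,\emptyset)=1$. Every point of $U$ lies in some $[\rho]\subseteq U$, and $\rho$ extends a member of some $\mathcal K_n$. This gives the two inclusions. For the last assertion, each $U_k$ is open and has dense trace on the open set $\bigcap_k\{\chi_{U_k}>0\}$. □

**Lemma 2.2** *For each continuous $f\colon[0,1]^J\to[0,1]^J$ there is an explicit map $c\colon J\to[0,1]^{\mathbb N}$ such that $f$ maps the subcube*
$$Z=\{z:z_i=z_j\text{ whenever }c(i)=c(j)\}$$
*into itself.*

*Proof* Let $\mathcal V$ be the smallest subset of the cube that contains $0$, is closed under $f$, and is closed under the coordinatewise operations $\Pi\circ p$, where $p$ runs over the rational polynomials in finitely many variables. Listing the formal expressions gives an explicit enumeration $v^1,v^2,\dots$ of $\mathcal V$. Put $c(j)=(v^n_j)_n$. Then $Z$ is closed and contains $\mathcal V$.

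Let $z\in Z$ and let $S\subseteq J$ be finite. For large $k$, the tuples $(v^1_j,\dots,v^k_j)$ separate those elements of $S$ on which $c$ differs. Polynomial interpolation, followed by rational approximation of the coefficients, gives members of $\mathcal V$ arbitrarily close to $z$ on $S$. Hence $Z=\overline{\mathcal V}$, and $f(Z)\subseteq\overline{f(\mathcal V)}\subseteq Z$. □

We also use the following known results.

**Theorem 2.1** ([12]) *HB is equivalent to the statement that every nontrivial Boolean algebra carries a finitely additive probability measure.*

**Theorem 2.2** ([17]) *If ZF is consistent, then so is ZF + DC together with the statement that every subset of the Cantor set has the Baire property.*

**Theorem 2.3** ([22], see also [8, Chap. 26]) *Let $\kappa$ be inaccessible in a model $V$ of ZFC, let $\Gamma$ be generic for $\operatorname{Col}(\omega,{<}\kappa)$, and let $W=L(\mathbb R)^{V[\Gamma]}$. Call $V'\subseteq V[\Gamma]$ small if it is a generic extension of $V$ by a forcing of size less than $\kappa$.*

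(i) *$W$ satisfies ZF + DC, and each element of $W$ is definable in $V[\Gamma]$ from ordinals and a real.*

(ii) *Each real of $V[\Gamma]$ lies in $V[\Gamma\cap\operatorname{Col}(\omega,{<}\lambda)]$ for some $\lambda<\kappa$.*

(iii) *If $V'$ is small, then its reals form a countable set in $V[\Gamma]$, and each forcing in $V'$ of size less than $\kappa$ has a $V'$-generic filter in $V[\Gamma]$.*

(iv) *If $V'$ is small, then $V[\Gamma]$ is a $\operatorname{Col}(\omega,{<}\kappa)$-extension of $V'$. A statement with parameters in $V'$ holds in $V[\Gamma]$ if and only if the trivial condition forces it over $V'$.*

## 3 Existence results for systems of generalized quasivariational inclusions

Call $w\colon\mathbb T\to[0,1]$ a *rough solution* of (UE) if $w(t)\ge3/4$ whenever $\ell_t(w)\ge1$, and $w(t)\le1/4$ whenever $\ell_t(w)\le0$. A function that satisfies each equation of (UE) with error at most $1/4$ is a rough solution. Our central result is the following.

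**Theorem 3.1** *The following statements are equivalent.*

(a) *Every standard system, with any index set, has a solution.*

(b) *For every set $J$, every continuous $f\colon[0,1]^J\to[0,1]^J$ has a fixed point.*

(c) *There is $\varepsilon<1/2$ such that, for all $J$ and $f$ as in* (b)*, some $z$ satisfies $|f_j(z)-z_j|\le\varepsilon$ for all $j$.*

(d) *A game with any set of players has a mixed Nash equilibrium if each player $i$ has pure strategies $1,\dots,n_i$ and a payoff that depends on finitely many players.*

(e) *Equation* (UE) *has a solution.*

(f) *Equation* (UE) *has a rough solution.*

*Moreover, an explicit rule assigns to each rough solution of* (UE) *and each standard system a solution of that system.*

We denote these equivalent statements by **(S)**. All of them hold in ZFC, where the content of the theorem lies in its last sentence. The proof needs two lemmas.

**Lemma 3.1** *To each standard system one can explicitly assign a continuous self-map of the cube $Q=\mathbb H^I\times\mathbb H^I$ whose fixed points are solutions of the system.*

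*Proof* For $z\in Q$, let $(x,y)\in X\times Y$ be obtained by applying the maps $P_{X_i}$ and $P_{Y_i}$ to the components of $z$. For each $i$ we define continuous maps $f_i'\colon Q\to X_i$ and $f_i''\colon Q\to Y_i$. These are the components of the required map. At a fixed point we therefore have $z=(x,y)$.

Enumerate the finitely supported rational vectors of $\ell_2$ as $e_1,e_2,\dots$. By (H1), the sets
$$U_k=\{z:\langle e_k,a-x_i\rangle>1\text{ for all }a\in A_i(x,y)\}$$
are open. Put
$$d(z)=\sum_k\frac{\chi_{U_k}(z)}{2^k(1+\|e_k\|)}\,e_k,\qquad f_i'(z)=P_{X_i}(x_i+d(z)).$$

Let $z$ be a fixed point. Then $\langle d(z),a-x_i\rangle\le0$ for all $a\in X_i$. Suppose that $x_i\notin A_i(x,y)$. By separation, $N=\{k:\chi_{U_k}(z)>0\}$ is nonempty. For finite $s\subseteq N$, consider the set of $z'$ for which some $a\in A_i(x',y')$ satisfies $\langle e_k,a-x_i'\rangle\ge1$ for all $k\in s$. This set is closed by (H1) and contains $\bigcap_{k\in s}U_k$. By Lemma 2.1 it contains $z$. Since $A_i(x,y)$ is compact, one point $a$ works for all $k\in N$. Then $\langle d(z),a-x_i\rangle>0$, a contradiction.

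Next enumerate as $(B_k,B_k')$ the pairs of open balls with centres among the $e_n$ and rational radii at most $1$. For a ball $B$ with centre $c$ and radius $r$, put $\beta_B(u)=\max\{0,r-\|u-c\|\}$. By (H3) and compactness, the sets
$$V_k=\{z:0\notin G_i(x,(y_{-i},u),v)\text{ for all }u\in\overline{B_k'}\cap Y_i\text{ and }v\in\overline{B_k}\cap Y_i\}$$
are open. Let $v_k(z)$ be the point of $T_i(x)$ nearest to the centre of $B_k$. It is continuous in $z$ by (H2). Put
$$\lambda_k(z)=2^{-k}\chi_{V_k}(z)\,\beta_{B_k'}(y_i)\,\beta_{B_k}(v_k(z)),$$
$$f_i''(z)=P_{T_i(x)}\Bigl(y_i+\sum_k\lambda_k(z)\,(v_k(z)-y_i)\Bigr).$$

At a fixed point $z$ we have $y_i\in T_i(x)$. The point being projected then lies in $T_i(x)$, and so $\sum_k\lambda_k(z)(v_k(z)-y_i)=0$.

Suppose that $0\notin G_i(x,y,v)$ for some $v\in T_i(x)$. By (H3) there is $k_0$ with $v\in B_{k_0}$, $y_i\in B'_{k_0}$ and $z\in V_{k_0}$. Hence $k_0$ belongs to $N'=\{k:\lambda_k(z)>0\}$. Thus $y_i$ is a countable convex combination, with positive weights, of the points $v_k(z)\in B_k\cap Y_i$, $k\in N'$. Merge a sufficiently remote tail of this combination with the term $k_0$. The merged point stays in $B_{k_0}\cap Y_i$, so
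$$y_i\in\operatorname{conv}\bigcup_{k\in s}(B_k\cap Y_i)$$
for a finite set $s\subseteq N'$. By Lemma 2.1 there is $z'\in\bigcap_{k\in s}V_k$. Since $y_i\in B_k'$ for $k\in s$, the convex set $\{v:0\notin G_i(x',(y'_{-i},y_i),v)\}$ contains each $B_k\cap Y_i$ with $k\in s$. It therefore contains $y_i$, contrary to (H4). □

We now fix a rough solution $w$ and use it to compute. The gates below are those of the Pure-Circuit problem [3].

A *circuit* is a set of nodes with a labelling $\lambda$ by $\{1,2,3\}$ and two self-maps $s_0,s_1$, which give the inputs of each node. Cycles and infinite chains are allowed. Each node $u$ unfolds to a tree $\tau(u)\in\mathbb T$, defined by
$$\tau(u)(\epsilon_1\cdots\epsilon_n)=\lambda(s_{\epsilon_n}\cdots s_{\epsilon_1}u).$$
Then $\tau(u)^\epsilon=\tau(s_\epsilon u)$. Call $u$ *true* if $w(\tau(u))\ge3/4$ and *false* if $w(\tau(u))\le1/4$. A node may be neither.

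A node with label $1$ is true if both inputs are false, and false if some input is true. From such nodes we build $\neg u$, $u\vee u'$ and $u\wedge u'$ in the usual way. They obey these rules:

- the negation of a true node is false, and that of a false node is true;
- a disjunction is true if one input is true, and false if both are false;
- a conjunction is false if one input is false, and true if both are true.

Write $Lu$ and $Ru$ for nodes with input $u$ and labels $2$ and $3$. Both are true when $u$ is true, and both are false when $u$ is false. Comparing the value of $u$ with $1/2$ shows that, in all cases,
$$Lu\text{ is true}\quad\text{or}\quad Ru\text{ is false}.\tag{3.1}$$

Let $q_1,q_2,\dots$ enumerate $\mathbb Q\cap(0,1)$ without repetition. A sequence of nodes $(a_n)$ *codes* $r\in[0,1]$ if $a_n$ is true whenever $q_n<r$ and false whenever $q_n>r$. A sequence codes at most one number. Codes for reals with one undetermined digit were used by Tsuiki [23]. What we need is that arbitrary values can be repaired into a code.

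**Lemma 3.2** *Given nodes $a_1,a_2,\dots$, one can explicitly add a sequence of new nodes, among them $b_1,b_2,\dots$, such that in every circuit containing them:*

(i) *$(b_n)$ codes a number, whatever the values of the $a_n$;*

(ii) *if $(a_n)$ codes $r$, then $(b_n)$ codes $r$.*

*Proof* Put $a^0_n=a_n$. For $k\ge1$ define recursively
$$u_k=a_k^{k-1},\qquad p_k=Lu_k,\qquad b_k=LRu_k,\qquad h_k=RRu_k,$$
and, for $n>k$,
$$a_n^k=\begin{cases}a_n^{k-1}\vee p_k&\text{if }q_n<q_k,\\ a_n^{k-1}\wedge h_k&\text{if }q_n>q_k.\end{cases}$$

We claim the following for $k\ge0$ and $c\in[0,1]$. If $a^k_n$ is true for all $n>k$ with $q_n<c$, then $b_n$ is true for all these $n$. It suffices to show that the hypothesis passes from $k$ to $k+1$, since then $u_n$ is true. If $q_{k+1}<c$, then $u_{k+1}$, $p_{k+1}$ and $h_{k+1}$ are true, and both operations preserve truth. If $q_{k+1}\ge c$, only the disjunction is applied to the nodes concerned. This proves the claim. In the same way, if $a_n^k$ is false for all $n>k$ with $q_n>c$, then $b_n$ is false for all these $n$. Taking $k=0$ and $c=r$ gives (ii).

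If $b_k$ is not false, then $Ru_k$ is not false, so $p_k$ is true by (3.1). The claim with $c=q_k$ shows that $b_n$ is true whenever $n>k$ and $q_n<q_k$. If $b_k$ is not true, then $h_k$ is false by (3.1), so $b_n$ is false whenever $n>k$ and $q_n>q_k$. Consequently, whenever $q_m<q_n$, either $b_m$ is true or $b_n$ is false. Thus $(b_n)$ codes $\sup(\{0\}\cup\{q_n:b_n\text{ is not false}\})$. □

*Proof of Theorem 3.1* Lemma 3.1 gives (b) ⇒ (a). Special case (ii) of Sect. 1, with simplices $Y_i$, gives (a) ⇒ (d). The implications (e) ⇒ (f) and (b) ⇒ (c) are immediate.

(d) ⇒ (e). We use a familiar game gadget [2]. For each $t\in\mathbb T$ take two players with two strategies each. Let $w(t)$ and $z(t)$ be the probabilities of their first strategies, and let their expected payoffs be
$$w(t)(2z(t)-1)\quad\text{and}\quad z(t)(\ell_t(w)-w(t)).$$
At an equilibrium, $\ell_t(w)>w(t)$ forces $z(t)=1$ and then $w(t)=1$. Likewise $\ell_t(w)<w(t)$ forces $w(t)=0$. Hence $w$ solves (UE).

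(c) ⇒ (f). Let $\theta\colon[0,1]\to[0,1]$ be continuous, equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[1-\varepsilon,1]$. Apply (c) to $f_t(z)=\Pi(\ell_t(\theta\circ z))$. Then $\theta\circ z$ is a rough solution.

(f) ⇒ (b). By Lemma 2.2 we may restrict $f$ to a subcube homeomorphic to $[0,1]^{c(J)}$. The set $c(J)$ is ordered lexicographically, so we may assume that $J$ has a given linear order. Lemma 2.1 yields
$$f_i(z)=\sup\bigl(\{0\}\cup\{q_n:\chi_{\{f_i>q_n\}}(z)>0\}\bigr).$$
Thus $f_i$ depends only on the coordinates in $D_i=\{i\}\cup\bigcup_{m,n}S_m(\{f_i>q_n\})$. The linear order gives an explicit enumeration of $D_i$.

We construct one circuit. For each $i\in J$ it contains nodes $a_{i,n}$, whose inputs are specified below, and the nodes $b_{i,n}$ attached to them by Lemma 3.2.

Fix $i$ and $n$. A *test* is a nonempty finite list of inequalities $z_j\ge q_k$ or $z_j\le q_k$ with $j\in D_i$. Enumerate the tests, and let $C_m$ be the set of points satisfying the $m$-th test. Let $c_m$ be the conjunction of the corresponding nodes, with $b_{j,k}$ for $z_j\ge q_k$ and $\neg b_{j,k}$ for $z_j\le q_k$. Add the infinite chain
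$$o_m=\begin{cases}c_m\vee o_{m+1}&\text{if }C_m\ne\emptyset\text{ and }f_i>q_n\text{ on }C_m,\\ \neg c_m\wedge o_{m+1}&\text{if }C_m\neq\emptyset\text{ and }f_i<q_n\text{ on }C_m,\\ \neg\neg o_{m+1}&\text{otherwise,}\end{cases}$$
and let $a_{i,n}$ be the node $o_1$. This completes the circuit.

By Lemma 3.2(i), each sequence $(b_{i,n})_n$ codes a number $r_i$. Put $r=(r_i)_{i\in J}$. The node $c_m$ is false if $r\notin C_m$, and true if $r$ satisfies all inequalities of the test strictly.

Suppose that $f_i(r)>q_n$. By continuity, $r$ strictly satisfies some test of the first kind, and for its index $m$ the node $o_m$ is true. Every test of the second kind fails at $r$. Truth therefore passes from $o_m$ down to $o_1$, and $a_{i,n}$ is true. Symmetrically, $a_{i,n}$ is false if $f_i(r)<q_n$.

Hence $(a_{i,n})_n$ codes $f_i(r)$, and Lemma 3.2(ii) gives $r_i=f_i(r)$ for all $i$. This construction and that of Lemma 3.1 are explicit, which proves the last assertion of the theorem. □

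**Corollary 3.1** *If $[0,1]^{\mathbb R}$ is compact, then* (S) *holds. In particular,* (S) *follows from BPI, and also from the existence of a well-ordering of $\mathbb R$.*

*Proof* Any finitely many equations of (UE) can be solved by Brouwer's theorem, after setting the remaining unknowns equal to $0$. Now use the compactness of $[0,1]^{\mathbb T}$. □

**Remark 3.1** Lin's Theorem 3.1, restricted to closed convex subsets of $\mathbb H$, follows from (a) and implies (b). It is therefore equivalent to (S).

## 4 Systems of concave inclusions

We now isolate the lower-level problem by dropping $x$ and taking $T_i=Y_i$. A *concave system* consists of nonempty closed convex sets $Y_i\subseteq\mathbb H$ and maps $G_i\colon Y\times Y_i\multimap Z_i$ that satisfy (H4), (H5) and

- (H3′) for all $y$ and $v$, the set $\{u\in Y_i:0\in G_i((y_{-i},u),v)\}$ is closed.

This condition imposes no continuity in the other unknowns. We call the system *closed* if it also satisfies (H3). Put
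$$H_i(y)=\{u\in Y_i:0\in G_i((y_{-i},u),v)\text{ for all }v\in Y_i\}.$$
By (H4), the sets in (H3′) form a KKM family indexed by $v$. Hence $H_i(y)$ is nonempty and compact. By (H5), $H_i$ has a convex graph. The solutions are the points $y$ with $y_i\in H_i(y)$ for all $i$.

With infinitely many unknowns, discontinuity usually destroys existence [13]. Joint concavity prevents this for scalar unknowns. The use of the centre of an invariant box recalls the argument for nonexpansive maps in [21].

**Theorem 4.1** *Let $I$ be any index set. Every concave system in which each $Y_i$ is an interval has an explicitly defined solution.*

*Proof* Write $H_i(y)=[\varphi_i(y),\psi_i(y)]$. Then $\varphi_i$ is convex and $\psi_i$ is concave. For a nonempty box $B=\prod_i[l_i,u_i]\subseteq Y$, put $L_i=\inf_B\psi_i$ and $U_i=\sup_B\varphi_i$. Call $B$ *admissible* if $l_i\le L_i$ and $U_i\le u_i$ for all $i$. The box $Y$ is admissible.

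For admissible $B$, define a box $B'\subseteq B$ as follows. If $L_i<U_i$, its $i$-th side is $[L_i,U_i]$. Otherwise its $i$-th side is the point $\max\{l_i,U_i\}$, which lies in $[l_i,u_i]\cap[U_i,L_i]$. Shrinking a box can only raise $L_i$ and lower $U_i$. Hence $B'$ is admissible, and so is the intersection of a decreasing chain of admissible boxes. Transfinite iteration starting from $Y$ reaches an admissible box with $B'=B$. Let $m$ be its centre.

If $L_i\ge U_i$, then $l_i=u_i=m_i$, and admissibility gives $m_i\in H_i(m)$. If $L_i<U_i$, then $m_i=(L_i+U_i)/2$. For $y\in B$ we have $2m-y\in B$, so
$$2\psi_i(m)\ge\psi_i(y)+\psi_i(2m-y)\ge\varphi_i(y)+L_i.$$
Taking the supremum over $y$ gives $\psi_i(m)\ge m_i$. Symmetrically, $\varphi_i(m)\le m_i$. Thus $m$ is a solution. □

Recall that a *Banach limit* is a positive, normalized, shift-invariant linear functional on $\ell_\infty$. Its existence follows from HB.

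**Theorem 4.2** *If a Banach limit exists, then every closed concave system, with any index set, has a solution.*

*Proof* Put $y^1_i=P_{Y_i}(0)$ and $y_i^{n+1}=P_{H_i(y^n)}(0)$. Let $\bar y$ be the coordinatewise Banach limit of $(y^n)$. The set $M_i=\{y\in Y:y_i\in H_i(y)\}$ is closed and convex, and it contains the points $(y^n_{-i},y_i^{n+1})$. By shift invariance, their Banach limit is also $\bar y$. Separation, applied to finitely many real coordinates at a time, shows that $\bar y$ lies in their closed convex hull. Hence $\bar y\in M_i$ for every $i$. □

We show next that Theorem 4.1 cannot be extended to the plane. Let $\Delta$ be the triangle of probability vectors $p=(p_0,p_1,p_2)$, with vertices $e_0,e_1,e_2$. Put
$$m(p)=p_1+2p_2,\qquad c(p)=\tfrac74p_1+\tfrac92p_2.$$
For $a,b\in[0,1]$ and $p,v\in\Delta$, define
$$\gamma(a,b,p,v)=2\min\{2a,m(p)\}+\min\{2b,m(p)\}-c(p)-(2a+b)\,m(v)+c(v).$$
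This function is continuous, concave in $(a,b,p)$ and affine in $v$. We have $\min\{2a,m(p)\}\ge a\,m(p)$, with equality when $a\in\{0,1\}$. In particular $\gamma(a,b,p,p)\ge0$.

Say that $p$ *answers* $(a,b)$ if $\gamma(a,b,p,v)\ge0$ for all $v\in\Delta$. Taking $v=e_0$, we see that an answer satisfies
$$\tfrac74p_1+\tfrac92p_2\le4a+2b.\tag{4.1}$$
If $a,b\in\{0,1\}$, the answers are the maximizers of $(2a+b)m(p)-c(p)$. Comparing the three vertices shows that they are unique:
$$(0,0)\mapsto e_0,\qquad(0,1)\mapsto e_0,\qquad(1,0)\mapsto e_1,\qquad(1,1)\mapsto e_2.\tag{4.2}$$

Let $\mathbb S$ be the Cantor set of labellings $t\colon\{0,1\}^*\to\{0,1,2\}^2$. For $t\in\mathbb S$ with $t(\emptyset)=(k,l)$, put $Y_t=\Delta$ and
$$G_t(y,v)=\bigl(-\infty,\ \gamma(y(t^0)_k,\ y(t^1)_l,\ y(t),\ v)\bigr].\tag{4.3}$$
This is a closed concave system. It also satisfies hypotheses (iii) and (iv) of [11, Theorem 3.1] as stated there.

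**Theorem 4.3** (ZF + DC) *No function $y\colon\mathbb S\to\Delta$ with the Baire property satisfies the inclusions of system* (4.3) *for a comeager set of $t$.*

*Proof* Suppose that $y$ does. For a nonmeager set $O\subseteq\mathbb S$, let $E(O)$ consist of the points $p$ such that $O\cap y^{-1}(N)$ is nonmeager for every neighbourhood $N$ of $p$. By the compactness of $\Delta$, the set $E(O)$ is nonempty and compact.

Let $O^0,O^1$ be nonempty open sets, let $p^j\in E(O^j)$ for $j=0,1$, and put
$$O=\{t:t(\emptyset)=(k,l),\ t^0\in O^0,\ t^1\in O^1\}.$$
We claim that $E(O)$ contains an answer to $(p^0_k,p^1_l)$. The map $t\mapsto(t(\emptyset),t^0,t^1)$ is a homeomorphism onto a product. Therefore
$$O_n=\{t\in O:\|y(t^j)-p^j\|<1/n\text{ for }j=0,1\}$$
is nonmeager, being a product of nonmeager sets with the Baire property. By the continuity of $\gamma$, any point of the nonempty set $\bigcap_nE(O_n)$ is such an answer.

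Let $\delta$ be the least value of any coordinate of any point of $E(\mathbb S)$. By the claim, $E(\mathbb S)$ contains an answer to $(\delta,\delta)$. Then (4.1) gives $\tfrac{25}4\delta\le6\delta$, so $\delta=0$. By (4.2) we get $e_0\in E(\mathbb S)$. The coordinates of $e_0$ supply every pair in $\{0,1\}^2$, so $E(\mathbb S)$ contains all three vertices.

Now let $O$ be a cylinder that prescribes the labels of all words of length less than $n$. Induction on $n$, using the claim and (4.2), shows that $E(O)$ contains all three vertices. However, $y$ has the Baire property, so on a comeager subset of some such cylinder it takes its values in a set of diameter less than $1$. This is a contradiction. □

By Theorem 2.2, if ZF is consistent, the solvability of (4.3) cannot be proved in ZF + DC. The continuity assertion of Theorem 4.1 also fails in the plane, even with full choice.

**Theorem 4.4** (ZFC) *There is a concave system with $Y_t=\Delta$ for all $t\in\mathbb S$ that has no solution.*

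*Proof* Let $\mathcal R$ be the complete Boolean algebra of regular open subsets of $\mathbb S$. Send each set with the Baire property to the member of $\mathcal R$ that differs from it by a meager set. By Sikorski's theorem [19], this homomorphism into a complete algebra extends to a homomorphism $\Phi\colon\mathcal P(\mathbb S)\to\mathcal R$.

For each $t$, choose an ultrafilter $\mathcal U_t$ of $\mathcal R$ containing the regular open neighbourhoods of $t$. Put $\mathcal W_t=\Phi^{-1}(\mathcal U_t)$. This is a free ultrafilter on $\mathbb S$, because finite sets are meager. For bounded $g$, define $\tilde g(t)=\lim_{\mathcal W_t}g$.

The set $\{t:S\in\mathcal W_t\}$ lies between $\Phi(S)$ and its closure. Uniform approximation by simple functions therefore shows that $\tilde g$ always has the Baire property. It also shows that $\tilde g=g$ outside a meager set if $g$ has the Baire property.

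In (4.3), replace the first two arguments of $\gamma$ by $a(t)=\tilde y(t^0)_k$ and $b(t)=\tilde y(t^1)_l$. These are affine in $y$ and do not change when a single $y(s)$ is changed. We thus obtain a concave system.

Suppose that $y$ solves it, so that $y(t)$ answers $(a(t),b(t))$ for all $t$. Passing to ultrafilter limits, $\tilde y(t)$ answers $(\tilde a(t),\tilde b(t))$ for all $t$. The functions $a$ and $b$ have the Baire property, since $t\mapsto t^j$ is continuous and open. Hence $\tilde a=a$ and $\tilde b=b$ outside a meager set. Thus $\tilde y$ contradicts Theorem 4.3. □

## 5 Independence from the Hahn–Banach theorem

The first model is a variant of the random real model of Pincus and Solovay [15]. The obstruction that we use in it is of the kind found by Simon [20] and Hellman [5].

**Theorem 5.1** *If ZF is consistent, then so is ZF + DC + HB together with the negation of* (S)*.*

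*Proof* Start with a model $V$ of ZFC. Let $\mathbb B$ be the measure algebra of the fair-coin measure $\nu$ on $\{0,1\}^{\omega_1}$. Let $\Theta$ be the abelian group of maps that flip finitely many coordinates. For countable $E\subseteq\omega_1$, let $\Theta_E$ consist of those that flip no coordinate in $E$. A name has *support* $E$ if it is fixed by $\Theta_E$.

The names that hereditarily have countable supports, called symmetric below, define a model $N$ of ZF inside the generic extension $V[\Gamma]$, see [7, Chap. 5]. Names for reals correspond to measurable functions, and $\Theta$ acts on these by composition.

*DC holds in $N$.* The algebra $\mathbb B$ satisfies the countable chain condition, and each of its elements depends on countably many coordinates. A sequence in $V[\Gamma]$ of elements of $N$ therefore has a name built from countably many symmetric names and countably many elements of $\mathbb B$. This name is symmetric. Thus $N$ is closed under sequences of $V[\Gamma]$. It follows that $N$ satisfies DC and contains all reals of $V[\Gamma]$.

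*HB holds in $N$.* Let $\dot B$ be a symmetric name, with support $E$, for a nontrivial Boolean algebra of $N$. Let $\mathcal D$ be the set of symmetric names of smaller rank. In $V$, let $\mathcal M$ consist of the families $(m_a)_{a\in\mathcal D}$ in $L^\infty(\nu)$, with $0\le m_a\le1$, that satisfy the following conditions almost everywhere on the event that $\dot B$ is a nontrivial Boolean algebra:

- $m_a=m_b$ on $\|a=b\|$;
- $m_a=1$ on $\|a\text{ is the unit of }\dot B\|$;
- $m_c=m_a+m_b$ on $\|a,b\text{ are disjoint elements of }\dot B\text{ with join }c\|$.

The set $\mathcal M$ is convex, and it is compact in the product of the weak\* topologies. It is nonempty: take a name $\dot U$, not necessarily symmetric, for an ultrafilter of $\dot B$, and let $m_a$ be the indicator of $\|a\in\dot U\|$.

The group $\Theta_E$ acts on $\mathcal M$ by the continuous affine maps $(\theta m)_{\theta a}=m_a\circ\theta$. The Markov–Kakutani theorem gives a common fixed point $m$. The name for the collection of pairs $(a,m_a)$ then has support $E$ and is symmetric. Its value, restricted to the algebra, is a finitely additive probability measure in $N$. Theorem 2.1 gives HB.

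*(S) fails in $N$.* Define
$$g_{0,0}(u)=\Pi(4u-1),\qquad g_{0,1}(u)=\Pi(4u-2),\qquad g_{1,j}=1-g_{0,j}.$$
Each of these maps permutes $\{0,1\}$. For all $u$ and $\epsilon$, at least one of $g_{\epsilon,0}(u)$ and $g_{\epsilon,1}(u)$ lies in $\{0,1\}$. By Theorem 3.1(b), (S) would give a function $y\in N$ with
$$y(r_0,r_1,r_2,\dots)=g_{r_0}\bigl(y(r_1,r_2,\dots)\bigr)\tag{5.1}$$
for all sequences $(r_n)$ in $\{0,1\}^2$.

Let $\dot y$ be a symmetric name for $y$, with support $E$. Let $p$ be the event that $\dot y$ solves (5.1). Then $\nu(p)>0$ and $p$ is $\Theta_E$-invariant. Take distinct coordinates $\alpha_n,\beta_n\notin E$, and let $r_n$ be the pair of generic bits at $\alpha_n$ and $\beta_n$. Let $F_n$ be the measurable function that represents $\dot y(r_n,r_{n+1},\dots)$ on $p$ and vanishes elsewhere.

Almost everywhere on $p$ we have $F_n=g_{r_n}(F_{n+1})$. By symmetry, $F_{n+1}$ is invariant under the flips of $\alpha_n$ and $\beta_n$. Put $K_n=\{0<F_n<1\}$. Up to null sets, $K_n$ and its image under the flip of $\beta_n$ are disjoint subsets of $K_{n+1}$. Hence $2\nu(K_n)\le\nu(K_{n+1})$ for all $n$, and every $K_n$ is null.

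The flip $\theta_n$ of $\alpha_n$ turns $F_n$ into $1-F_n$ on $p$. It therefore turns $F_0$ into $1-F_0$ on $p$. Consequently
$$\int|F_0\circ\theta_n-F_0|\,d\nu=\nu(p)\quad\text{for all }n.$$
But these integrals tend to $0$, because $F_0$ is an $L^1$-limit of functions of finitely many coordinates. This is a contradiction. □

For the opposite direction we use the balanced forcing method of Larson and Zapletal [9]. Theorem 3.1 makes it applicable, since we only have to add one function on the Cantor set.

**Theorem 5.2** *If ZFC with an inaccessible cardinal is consistent, then so is ZF + DC +* (S) *together with the statement that no finitely additive probability measure on $\mathcal P(\mathbb N)$ vanishes on all finite sets.*

*Proof* Use the notation of Theorem 2.3. In $W$, let $\mathbb P$ consist of the functions $p$ into $[0,1]$ whose domain is a countable subset of $\mathbb T$, closed under $t\mapsto t^0$ and $t\mapsto t^1$, and which satisfy (UE) on this domain. Order $\mathbb P$ by extension.

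A condition extends to any larger countable set closed under subtrees: keep its values and apply the fixed point theorem on the Hilbert cube to the new unknowns. Moreover, a countable union of pairwise agreeing conditions is a condition. Thus $\mathbb P$ is $\sigma$-closed, so it preserves DC and adds no reals [9]. The union of a generic filter solves (UE). By Theorem 3.1, (S) holds in the extension of $W$.

Suppose that $p$ forces $\dot\mu$ to be a finitely additive probability measure on $\mathcal P(\mathbb N)$ that vanishes on finite sets. Choose a small model $V_0$ that contains $p$ and a real from which, with ordinals, $\dot\mu$ is definable. In $V_0$, apply Tychonoff's fixed point theorem to extend $p$ to a solution $\bar p$ on $\mathbb T\cap V_0$. This set is countable in $W$, so $\bar p\in\mathbb P$.

Let $D\subseteq\mathbb N$ in $V[\Gamma]$ be Cohen generic over $V_0$. Replacing $D$ by its complement if necessary, we find $q\supseteq\bar p$ that forces $\dot\mu(D)\ge1/2$. By Theorem 2.3, $q\in V_0[D][K]$, where $K$ is generic over $V_0[D]$ for $\mathbb C=\operatorname{Col}(\omega,{<}\lambda)$ and $\lambda<\kappa$.

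By Theorem 2.3(iv) and the forcing theorem, there are a name $\dot q\in V_0$, a finite binary word $s$ and a condition $c\in\mathbb C$ with the following property. Whenever $(D',K')\in V[\Gamma]$ is generic over $V_0$ for the product of Cohen forcing and $\mathbb C$, below $(s,c)$, the value of $\dot q$ is a condition of $\mathbb P$ that extends $\bar p$ and forces $\dot\mu(D')\ge1/2$.

Consider the forcing whose conditions are five binary words of equal length, each extending $s$, such that at each position beyond $s$ at most two of the words have a $1$. In $V[\Gamma]$, take $(D_1,\dots,D_5,K_1,\dots,K_5)$ generic over $V_0$ for the product of this forcing with five copies of $\mathbb C$ below $c$.

Any two of the five words can be extended arbitrarily, by filling the other three with zeros. Hence, for $j\ne k$, the pairs $(D_j,K_j)$ and $(D_k,K_k)$ are mutually generic over $V_0$. In particular,
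$$V_0[D_j][K_j]\cap V_0[D_k][K_k]=V_0.$$

Let $q_j$ be the value of $\dot q$ at $(D_j,K_j)$. The domains of $q_j$ and $q_k$ meet only inside $\mathbb T\cap V_0$, where both functions equal $\bar p$. So $q_1\cup\dots\cup q_5$ is a condition. It forces $\sum_j\dot\mu(D_j)\ge5/2$. But all except finitely many integers belong to at most two of the $D_j$, so it also forces $\sum_j\dot\mu(D_j)\le2$. This is a contradiction. □

In this model there is no Banach limit and no free ultrafilter on $\mathbb N$, and HB fails. Let **(CS)** be the statement that every closed concave system has a solution. Corollary 3.1 and Theorems 2.2, 4.2, 4.3, 5.1 and 5.2 now give the following.

**Corollary 5.1** *We have*
$$\mathrm{BPI}\Rightarrow\mathrm{(S)}\Rightarrow\mathrm{(CS)}\qquad\text{and}\qquad\mathrm{BPI}\Rightarrow\mathrm{HB}\Rightarrow\mathrm{(CS)}.$$
*If an inaccessible cardinal is consistent, then ZF + DC proves no further implication between two of these four statements, and it does not prove* (CS)*.*

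## 6 Applications to optimization theory

For a standard system and a function $h\colon X\times Y\to\mathbb R$, consider the program

(SMPEC) Minimize $h(x,y)$ over the solutions $(x,y)$ of (SVIP).

Upper-level constraints can be included in the maps $A_i$, as in [11, Sect. 5]. Statement (S) says that all these programs are feasible. We now determine what is needed for optimal solutions.

**Theorem 6.1** (ZF + DC) *The following statements are equivalent.*

(a) *Every* (SMPEC) *with lower semicontinuous $h$ has an optimal solution.*

(b) *Every* (SMPEC) *in which $h$ is one real coordinate of $x$ has an optimal solution.*

(c) *Statement* (S) *holds and there is a free ultrafilter on $\mathbb N$.*

*Proof* Assume (c). The feasible set is nonempty by (S) and closed by (H1)–(H3). DC gives a minimizing sequence. Its coordinatewise limit along a free ultrafilter is feasible, and it is optimal by lower semicontinuity. This proves (a), which clearly implies (b).

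Assume (b). An optimal solution is feasible, so (S) holds. Take $I=\mathcal P(\mathbb N)\cup\{*\}$, $X_i=[0,1]$, one-point sets $Y_i$, and $G_i=\{0\}$. For $n\ge1$ define $x^n$ by $x^n_*=1/n$ and, for $S\subseteq\mathbb N$, by $x^n_S=1$ if $n\in S$ and $x^n_S=0$ otherwise. Let $C$ be the closure of $\{x^n:n\ge1\}$.

Put $A_i(x)=[0,1]$ for $x\in C$ and $A_i(x)=\{1\}$ for $x\notin C$. This is a standard system. Its feasible set consists of $C$ and the constant vector $1$. A minimizer $\bar x$ of $x_*$ lies in $C$ and has $\bar x_*=0$. Every neighbourhood of $\bar x$ therefore contains $x^n$ for arbitrarily large $n$. It follows that $\{S:\bar x_S=1\}$ is a free ultrafilter on $\mathbb N$. □

**Corollary 6.1** (i) *In ZF + DC, if $[0,1]^{\mathbb R}$ is compact, then every* (SMPEC) *with lower semicontinuous $h$ has an optimal solution, whatever its index set.*

(ii) *If an inaccessible cardinal is consistent, then it is consistent with ZF + DC that every* (SMPEC) *is feasible, while one with a continuous linear objective has no optimal solution.*

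*Proof* If $[0,1]^{\mathbb R}$ is compact, then (S) holds by Corollary 3.1, and the sequence $(x^n)$ above has a cluster point, which yields a free ultrafilter. Theorem 6.1 gives (i). Assertion (ii) follows from Theorems 5.2 and 6.1. □
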